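# A Sharp Volume Law for Sinkhorn with Positive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive features make Sinkhorn iterations linear in the number of points. In the analysis of Scetbon and Cuturi, their number is governed by one constant $\psi$, the largest ratio between a product of features and the kernel. We ask how small this constant can be, over all feature maps, for the squared Euclidean cost between compact sets $X,Y\subset\mathbb R^d$. We prove that $\psi\ge(4/\pi\varepsilon)^{d/2}\sqrt{|X||Y|}$ at every regularization $\varepsilon$. When one set is convex, features built from a Brenier potential attain this bound as $\varepsilon\to0$, constant included. Without convexity the bound can be off by an arbitrarily large factor, already in the plane. When one support is an $m$-dimensional surface of smoothness $\beta\le2$, we show that $O(\varepsilon^{-m/\beta})$ positive features suffice in any ambient dimension. This exponent cannot be lowered, even with signed features.

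## 1 Introduction

Entropic optimal transport (OT) is usually solved with Sinkhorn's algorithm [2], whose cost lies in products with the Gibbs kernel $k=e^{-c/\varepsilon}$. Scetbon and Cuturi [1] replace $k$ by a sum of $r$ products of positive functions, so that an iteration on $n$ points takes $O(nr)$ operations. To approximate a given cost, they write $k$ as an average of such products and sample from it. Their guarantee assumes that each product is at most $\psi$ times the kernel, and prescribes a number of features proportional to $\psi^2$. Since the feature map is free, the reach of the method depends on the best $\psi$ that any map can achieve.

**Designing better features.** Positive features for the Gaussian kernel have since been studied mainly for attention [4]. They have been optimized within parametric families, notably exponentials of quadratic forms [5, 6], and by importance sampling [7]. For Sinkhorn's algorithm the main alternative is the Nyström method. Its rank is bounded in [3] by $\tilde O((R^2/\varepsilon)^d)$ on a ball of radius $R$. On a smooth $m$-dimensional manifold, the bound is a logarithm to the power $5m/2$ times a constant that depends on $\varepsilon$. Algebraic varieties are treated in [8].

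**Bounding all features at once.** Recent lower bounds concern the mean squared error of unbiased features [9], specific tasks for nonnegative attention [10], or the rank of attention matrices under a row-wise $\ell_1$ error [11]. For relative error on a fixed ball, a packing argument gives the order $\varepsilon^{-d/2}$. The same order, with exact constants, is known for max-plus approximation of a single function by quadratics [12]. To our knowledge, the optimal $\psi$, its dependence on the two supports, and features attaining it were not known.

**Our contributions** are the following.

1. We bound $\psi$ from below for all feature maps, all supports and all $\varepsilon$ (Theorem 3.1). The bound contains the Brunn–Minkowski inequality as a limiting case.
2. We attain it asymptotically when one support is convex, and for all supports on the line (Theorem 3.2). In every dimension $d\ge2$, we construct supports on which it is off by as large a factor as we wish (Theorem 4.1).
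3. We find the optimal exponent for low-dimensional supports (Theorems 3.3 and 4.2). It is $m/2$ on $C^2$ manifolds, but can be arbitrarily close to $m$ on $C^1$ manifolds.

**Notations.** The sets $X,Y\subset\mathbb R^d$ are compact. We write $|X|$ for the Lebesgue measure of $X$ and $X^\gamma$ for its closed $\gamma$-neighbourhood. The cost is $c(x,y)=\|x-y\|^2$, the kernel is $k=e^{-c/\varepsilon}$, and
$$V_\varepsilon(X,Y):=\Big(\frac4{\pi\varepsilon}\Big)^{d/2}\sqrt{|X||Y|}.$$
The Legendre transform of $\phi$ is $\phi^*$. Asymptotic statements refer to $\varepsilon\to0$ with everything else fixed.

## 2 Regularized Optimal Transport with Positive Features

**Uniform approximation.** For discrete probability measures $\mu$ on $X$ and $\nu$ on $Y$, let $W_{\varepsilon,c}(\mu,\nu)$ be the minimum of $\langle P,C\rangle-\varepsilon H(P)$ over couplings $P$. Here $C$ is the cost matrix and $H$ the entropy. A positive kernel $\tilde k$ defines a cost $\tilde c=-\varepsilon\log\tilde k$, and
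$$\sup_{\mu,\nu}\big|W_{\varepsilon,c}(\mu,\nu)-W_{\varepsilon,\tilde c}(\mu,\nu)\big|=\varepsilon\sup_{X\times Y}\big|\log(\tilde k/k)\big|.\tag{1}$$
Indeed, the two objectives differ by at most the right-hand side, and Dirac masses give the reverse inequality. Relative error on the kernel is therefore exactly what a guarantee for all inputs requires.

**Ratios and representations.** We call *ratio* a function $Q(x,y)=f(x)g(y)/k(x,y)$ with $f,g\ge0$ Borel. Equivalently,
$$\log Q(x,y)=F(x)+G(y)-\tfrac2\varepsilon\langle x,y\rangle,\tag{2}$$
where $F$ and $G$ take values in $[-\infty,\infty)$. A *positive representation with accuracy $\eta\in[0,1)$* is a probability space $(\mathcal U,\rho)$ and a jointly measurable family of ratios such that
$$\Big|\int Q_u(x,y)\,d\rho(u)-1\Big|\le\eta\quad\text{on }X\times Y.$$
Let $\psi_{\varepsilon,\eta}(X,Y)$ be the infimum of $\sup_{u,x,y}Q_u(x,y)$ over these representations. Let $r_{\varepsilon,\eta}(X,Y)$ be the smallest possible cardinality of $\mathcal U$.

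The case $\eta=0$ is Assumption 1 of [1], except that we allow different maps on $X$ and $Y$, an extension mentioned there. Our lower bounds apply a fortiori to a single map. Features with values in $\mathbb R^p_+$ and constant $\psi$ split into scalar ones with constant $p\psi$.

**From $\psi$ to the number of features.** Reweighting a finite representation to make $\rho$ uniform shows that
$$\psi_{\varepsilon,\eta}\le(1+\eta)\,r_{\varepsilon,\eta}.\tag{3}$$
Conversely, draw $u_1,\dots,u_r$ independently from an exact representation with constant $\psi$. The multiplicative Chernoff bound gives, for each pair $(x,y)$ and $\eta\in(0,1)$,
$$\mathbb P\Big(\Big|\frac1r\sum_iQ_{u_i}(x,y)-1\Big|>\eta\Big)\le2e^{-r\eta^2/(3\psi)}.\tag{4}$$
Thus $O(\psi\eta^{-2}\log n)$ features suffice on $n$ points.

## 3 Optimal Positive Features

### 3.1 A lower bound for every feature map

Our first result requires no regularity of the sets or of the features. See Appendix A.1 for the proof.

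**Theorem 3.1.** *Let $|X|,|Y|>0$, $\varepsilon>0$ and $\eta\in[0,1)$. Then*
$$\psi_{\varepsilon,\eta}(X,Y)\ge(1-\eta)V_\varepsilon(X,Y),\qquad r_{\varepsilon,\eta}(X,Y)\ge\frac{1-\eta}{1+\eta}V_\varepsilon(X,Y).$$
*Moreover, if $r$ positive features approximate $W_{\varepsilon,c}(\mu,\nu)$ within $\delta$ for all $\mu$ and $\nu$, then $r\ge e^{-2\delta/\varepsilon'}V_{\varepsilon'}(X,Y)$ for every $\varepsilon'\ge\varepsilon$.*

Taking $\varepsilon'=\max(\varepsilon,4\delta/d)$ gives $r\ge e^{-d/2}V_{\varepsilon'}$, which also covers accuracies much coarser than the regularization.

As in rectangle bounds for nonnegative rank, the proof exhibits a measure on $X\times Y$ of which no single feature captures much. We use the optimal plan between the uniform measures on $X$ and $Y$. The captured mass is then controlled by Fathi's transport form of the Blaschke–Santaló inequality [13]. The choice of plan is suggested by Kim, McCann and Warren [14], who showed that graphs of optimal maps maximize a pseudo-Riemannian volume.

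**Remark 1 (The constant on a ball).** Lemma 1 of [1] states $\psi\le2(2q)^{d/2}$ on a ball of radius $R$. There $2q=z/W_0(z)$, with $z=R^2/(\varepsilon d)$ and $W_0$ the Lambert function. This bound is of order $(\varepsilon\log(1/\varepsilon))^{-d/2}$, so by Theorem 3.1 no feature map satisfies it for small $\varepsilon$. For the map derived in the proof of that lemma, the ratio at $x=y=u$ with $\|u\|=R$ is $(2q)^{d/2}e^{2R^2/(q\varepsilon)}$, and the last factor is unbounded.

### 3.2 Constructing optimal features from a transport potential

Let $\phi$ be smooth on $\mathbb R^d$, with Hessian between two positive multiples of the identity. Define
$$D(x,v):=\phi(x)+\phi^*(v)-\langle x,v\rangle\ge0,\qquad Z(x):=\int e^{-2D(x,v)/\varepsilon}dv.$$
For a positive probability density $\rho$ on $\mathbb R^d$, consider the features
$$f(x,u)=\frac{e^{(2\langle x,u\rangle-2\phi(x)-\|x\|^2)/\varepsilon}}{\rho(u)Z(x)},\qquad g(y,u)=e^{-(2\phi^*(u-y)+\|y\|^2)/\varepsilon}.\tag{5}$$
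Their ratio is
$$Q_u(x,y)=\frac{e^{-2D(x,u-y)/\varepsilon}}{\rho(u)Z(x)}.\tag{6}$$
Its $\rho$-average is exactly one, so every such $\phi$ gives an exact representation of $k$. The features are strictly positive and smooth in $x$ and $y$, so the differentiability exploited in [1] is preserved. We take for $\phi$ a smoothed Brenier potential between the uniform measures on the two supports. See Appendix A.2 for the proof.

**Theorem 3.2.** *Let $|X|,|Y|>0$.*

*(a) If $Y$ is convex, then for every $\eta\in[0,1)$,*
$$\psi_{\varepsilon,\eta}(X,Y)=(1-\eta+o(1))\,V_\varepsilon(X,Y),\tag{7}$$
*and this is achieved by multiples of features of the form (5). If $\eta>0$, then $r_{\varepsilon,\eta}(X,Y)\le25\,d\,\eta^{-2}V_\varepsilon(X,Y)\log(1/\varepsilon)$ for small $\varepsilon$.*

*(b) If $d=1$ and $\eta\in(0,1)$, then (7) holds with no convexity assumption.*

In (a), the set $X$ is arbitrary and enters the leading term only through its volume.

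**Remark 2 (Gaussian features and Brunn–Minkowski).** The choice $\phi(x)=\frac12\langle x,Ax\rangle$ gives Gaussian features, and $A=I$ gives those of [1] up to the sampling density. With the best density, their constant is asymptotic to
$$(\pi\varepsilon)^{-d/2}\,|AX+Y|/\sqrt{\det A}.$$
The upper bound is computed as in Appendix A.2, and the lower bound holds because $\psi\rho\ge1/Z$ on $AX+Y$. For $A=I$, Theorem 3.1 therefore yields $|X+Y|\ge2^d\sqrt{|X||Y|}$, a form of the Brunn–Minkowski inequality. By its equality case [15], a fixed $A$ attains $V_\varepsilon$ only if $AX$ and $Y$ are translates of the same convex body.

### 3.3 Adapting to the intrinsic dimension

The volume bound is void for low-dimensional supports. We describe these by a parametrization.

**Assumption 1.** *We have $X=\chi([0,1]^m)$ for a map $\chi:\mathbb R^m\to\mathbb R^d$. There are $L>0$, $\beta\in(0,2]$ and linear maps $A_s$ with $\|A_s\|\le L$ such that, for all $s$ and $t$,*
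$$\|\chi(t)-\chi(s)-A_s(t-s)\|\le L\|t-s\|^\beta.$$

For $\beta\le1$ this covers Hölder maps, with $A_s=0$. For $\beta>1$ it covers maps with a bounded, $(\beta-1)$-Hölder derivative. See Appendix A.3 for the proof of the next result.

**Theorem 3.3.** *Under Assumption 1, for every $Y\subset B(0,R)$, $\varepsilon>0$ and $\eta\in(0,1)$,*
$$r_{\varepsilon,\eta}(X,Y)\le C(m,\beta,\eta)\,(1+LR/\varepsilon)^{m/\beta}.$$
*If $X$ is a compact $m$-dimensional $C^2$ submanifold, then $r_{\varepsilon,\eta}(X,X)=\Theta(\varepsilon^{-m/2})$.*

The first bound does not depend on $d$, and only one support has to be low-dimensional. The construction is a positive-temperature version of the max-plus expansion of semiconvex functions [16, 12]. Adaptation to the simpler of two supports is known for the sample complexity of OT [17, 18].

## 4 Counterexamples

**Convexity is needed beyond the line.** One might expect (7) to hold for all sets, at least up to a factor depending on $d$. This is false. See Appendix B.1 for the proof.

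**Theorem 4.1.** *For all $d\ge2$ and $J\ge1$, there is a finite union $X\subset\mathbb R^d$ of congruent boxes such that, for every $\eta\in[0,1)$,*
$$\liminf_{\varepsilon\to0}\frac{\psi_{\varepsilon,\eta}(X,X)}{V_\varepsilon(X,X)}\ge\frac{1-\eta}{3\cdot2^d}\Big(\frac65\Big)^J.$$

A ratio can be large only on a nearly decreasing relation between $x$ and $y$. Our set consists of two parallel rows of small rotated copies of the previous set in the construction. A decreasing relation cannot serve both rows efficiently, and the rotation makes this loss recur at each of the $J$ scales.

**Smoothness is needed for the exponent $m/2$.** A compact $C^1$ manifold is covered by $O(\varepsilon^{-m/2})$ balls of radius $\sqrt\varepsilon$, the bandwidth of the kernel. Yet it can require almost the square of that number of features. See Appendix B.2 for the proof.

**Theorem 4.2.** *Let $m\ge1$, $\beta\in(0,2]$ and $\alpha<m/\beta$. There exist $d$ and $X\subset\mathbb R^d$ satisfying Assumption 1 with the following property. For every $\eta<1$ and all small $\varepsilon$, any kernel $\tilde k$ with $|\tilde k/k-1|\le\eta$ on $X\times X$ has rank at least $\varepsilon^{-\alpha}$. If $\beta\ge1$, the map $\chi$ is a $C^1$ embedding of $[0,1]^m$.*

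**Discussion.** When one support is convex, these results determine the constant $\psi$ of [1] to first order. They determine the number of features up to a factor $O_\eta(d\log(1/\varepsilon))$. The lower bounds concern features that work for all measures on the given supports, so a single pair of measures may need fewer. We do not determine the optimal constant for two general sets, nor the worst exponent for $\beta<2$ in a fixed ambient dimension.

## References

[1] M. Scetbon, M. Cuturi. Linear time Sinkhorn divergences using positive features. arXiv:2006.07057, 2020.

[2] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NIPS, 2013.

[3] J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. NeurIPS, 2019.

[4] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[5] V. Likhosherstov et al. Chefs' random tables: non-trigonometric random features. arXiv:2205.15317, 2022.

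[6] V. Likhosherstov et al. FAVOR#: sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023.

[7] L. Sernau et al. All random features representations are equivalent. arXiv:2406.18802, 2024.

[8] J. Altschuler, P. Parrilo. Kernel approximation on algebraic varieties. SIAM J. Appl. Algebra Geom., 2023.

[9] Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631, 2026.

[10] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.

[11] Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

[12] S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. CDC-ECC, 2011.

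[13] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. Electron. Commun. Probab., 2018.

[14] Y.-H. Kim, R. McCann, M. Warren. Pseudo-Riemannian geometry calibrates optimal transportation. Math. Res. Lett., 2010.

[15] R. Gardner. The Brunn–Minkowski inequality. Bull. Amer. Math. Soc., 2002.

[16] W. Fleming, W. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. SIAM J. Control Optim., 2000.

[17] S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. Ann. Inst. H. Poincaré Probab. Statist., 2024.

[18] A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

[19] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math., 1991.

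[20] R. McCann. A convexity principle for interacting gases. Adv. Math., 1997.

[21] Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

# Supplementary materials

**Outline.** Appendix A proves the results of Section 3, and Appendix B those of Section 4. We rely on two published results.

**Theorem (Brenier [19], McCann [20]).** *Let $|X|,|Y|>0$. There is a convex $\phi_0:\mathbb R^d\to\mathbb R$, with subgradients in the convex hull of $Y$, such that $T=\nabla\phi_0$ pushes the uniform law on $X$ to the uniform law on $Y$. The absolutely continuous part of its Hessian has determinant $|Y|/|X|$ almost everywhere on $X$.*

**Theorem (Fathi [13, Theorem 1.1]).** *Let $p,q$ be probability measures on $\mathbb R^d$ with $p$ centred, and let $\mathcal N$ be the standard Gaussian. Then $W_2(p,q)^2\le2\,\mathrm{KL}(p\|\mathcal N)+2\,\mathrm{KL}(q\|\mathcal N)$.*

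Write $h$ for differential entropy, and $\mathcal C(p,q)$ for the maximum of $\mathbb E\langle x,y\rangle$ over couplings of $p$ and $q$. For compactly supported laws with bounded densities, expanding Fathi's inequality gives $\mathcal C(p,q)\ge h(p)+h(q)-d\log2\pi$. Dilating both laws by $\sqrt{8/\varepsilon}$, we obtain, for centred $p$,
$$\frac8\varepsilon\,\mathcal C(p,q)\ge h(p)+h(q)-d\log\frac{\pi\varepsilon}4.\tag{8}$$

## A Optimal Positive Features

### A.1 Proof of Theorem 3.1

We first bound the contribution of one feature.

**Lemma 1.** *Let $T$ be the Brenier map above, and let $Q\le1$ be a ratio on $X\times Y$. Then*
$$\frac1{|X|}\int_XQ(x,Tx)\,dx\le\frac1{V_\varepsilon(X,Y)}.$$

*Proof.* Let $M=\int_XQ(x,Tx)\,dx$, and assume $M>0$. Let $p$ be the law with density $Q(x,Tx)/M$ on $X$, and let $q=T_\#p$. Both have bounded densities, and
$$\log M=h(p)+\mathbb E_p\log Q(x,Tx).\tag{9}$$
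Applying $T$ cannot increase relative entropy with respect to the uniform laws. Hence
$$\log|Y|-h(q)\le\log|X|-h(p).\tag{10}$$

Write $Q$ as in (2). Since $Q\le1$ and $Q\not\equiv0$, both $F$ and $G$ are bounded above. The expectation in (9) is finite, so $F\in L^1(p)$ and $G\in L^1(q)$. Integrating $\log Q\le0$ against an arbitrary coupling $P$ of $p$ and $q$ gives
$$\mathbb E_pF+\mathbb E_qG\le\frac2\varepsilon\min_P\mathbb E_P\langle x,y\rangle.$$
As $T$ is the gradient of a convex function, the coupling $(x,Tx)$ maximizes $\mathbb E_P\langle x,y\rangle$. Therefore
$$\mathbb E_p\log Q(x,Tx)\le-\frac2\varepsilon\Big(\max_P\mathbb E_P\langle x,y\rangle-\min_P\mathbb E_P\langle x,y\rangle\Big).$$

The bracket is unchanged when $p$ and $q$ are replaced by their centred translates $\bar p$ and $\bar q$. It then equals $\mathcal C(\bar p,\bar q)+\mathcal C(\bar p,\check q)$, where $\check q$ is the reflection of $\bar q$ through the origin. We apply (8) to both terms, then use (9) and (10):
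$$\log M\le\frac{h(p)-h(q)}2+\frac d2\log\frac{\pi\varepsilon}4\le\frac12\log\frac{|X|}{|Y|}+\frac d2\log\frac{\pi\varepsilon}4.$$
This is the claim. ∎

We can now prove the theorem. Take a representation with accuracy $\eta$ and constant $\psi$. Lemma 1 applies to each $Q_u/\psi$, so
$$1-\eta\le\int\frac1{|X|}\int_XQ_u(x,Tx)\,dx\,d\rho(u)\le\frac\psi{V_\varepsilon}.$$
The bound on $r_{\varepsilon,\eta}$ follows from (3).

For the last assertion, let $\tilde k=\sum_{i\le r}f_i(x)g_i(y)$ and $Q_i=e^{-\delta/\varepsilon}f_ig_i/k$. By (1), we have $e^{-2\delta/\varepsilon}\le\sum_iQ_i\le1$. Set $t=\varepsilon/\varepsilon'\le1$. Each $Q_i^t\le1$ is a ratio for the regularization $\varepsilon'$, and
$$\sum_iQ_i^t\ge\Big(\sum_iQ_i\Big)^t\ge e^{-2\delta/\varepsilon'}.$$
Lemma 1 then gives $e^{-2\delta/\varepsilon'}\le r/V_{\varepsilon'}$. ∎

### A.2 Proof of Theorem 3.2

By Theorem 3.1, only upper bounds are needed.

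**The potential.** Let $Y$ be convex and fix $\gamma>0$. Let $\phi_0$ be the Brenier potential from $X^\gamma$ to $Y$, and let $\varsigma$ be a smooth probability density supported in $B(0,\gamma)$. Set
$$\phi=\phi_0*\varsigma+\tfrac\gamma2\|\cdot\|^2.$$
Since $\phi_0$ is convex and Lipschitz, $\gamma I\preceq\nabla^2\phi\preceq\Lambda I$ for some finite $\Lambda$. Since $Y$ is convex, $\nabla(\phi_0*\varsigma)$ takes values in $Y$. Hence
$$\nabla\phi(X)+Y\subset S:=2Y+\gamma X.$$
The singular part of the Hessian of $\phi_0$ is positive semidefinite, and $\det^{1/d}$ is increasing and concave on such matrices. Jensen's inequality thus gives
$$\det\nabla^2\phi(x)\ge|Y|/|X^\gamma|\qquad\text{for }x\in X.\tag{11}$$

**The constant.** The function $D(x,\cdot)$ attains its minimum, zero, at $\nabla\phi(x)$. Its Hessian there is $(\nabla^2\phi(x))^{-1}$, and
$$\frac{\|v-\nabla\phi(x)\|^2}{2\Lambda}\le D(x,v)\le\frac{\|v-\nabla\phi(x)\|^2}{2\gamma}.\tag{12}$$
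Laplace's method gives $Z(x)=(1+o(1))(\pi\varepsilon)^{d/2}\sqrt{\det\nabla^2\phi(x)}$. This holds uniformly on $X$, by (12) and the continuity of $\nabla^2\phi^*$.

By (12) again, on $X\times Y$,
$$e^{-2D(x,u-y)/\varepsilon}\le E(u):=e^{-\operatorname{dist}(u,S)^2/(\Lambda\varepsilon)}.$$
Moreover $\int E\to|S|$ by dominated convergence. We sample proportionally to this envelope, as in [21], taking $\rho=E/\int E$. By (6) and (11),
$$\sup_{u,x,y}Q_u(x,y)\le\frac{\int E}{\min_XZ}\le(1+o(1))\,(\pi\varepsilon)^{-d/2}\,|2Y+\gamma X|\,\sqrt{|X^\gamma|/|Y|}.$$
As $\gamma\to0$, the product of the last two factors tends to $2^d\sqrt{|X||Y|}$. This proves (7) for $\eta=0$. Multiplying the ratios by $1-\eta$ gives the general case.

**The number of features.** Fix $\gamma$ so that the constant is at most $1.01\,V_\varepsilon$ for small $\varepsilon$. Draw $r=\lfloor25d\eta^{-2}V_\varepsilon\log(1/\varepsilon)\rfloor$ points from $\rho$. Each is farther than $1$ from $S$ with probability exponentially small in $1/\varepsilon$. With probability tending to one, all of them are therefore within distance $1$ of $S$.

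Differentiating $Z$ and using (12) gives $\|\nabla\log Z\|=O(\varepsilon^{-1/2})$. On the event above, every $\log Q_{u_i}$ is thus $O(1/\varepsilon)$-Lipschitz on the convex hull of $X\times Y$. So is the logarithm of the average of the $Q_{u_i}$. It then suffices to have error $\eta/2$ on a net of $X\times Y$ with $O(\varepsilon^{-2d})$ points. By (4), this fails with probability at most
$$O(\varepsilon^{-2d})\exp\big(-r\eta^2/(12.12\,V_\varepsilon)\big),$$
which tends to zero. This proves (a).

**The line.** Let $d=1$, $\lambda=\sqrt{|Y|/|X|}$ and $\gamma>0$. Let $a$ and $b$ be increasing piecewise linear bijections of $\mathbb R$. We take $a'=\lambda$ on $X^\gamma$, $b'=1/\lambda$ on $Y^\gamma$, and slope $\gamma$ elsewhere. The curve $a(x)+b(y)=u$ is the graph of a decreasing bijection $T_u$. Define
$$D_u(x,y)=\int_x^{T_u^{-1}(y)}(T_u(s)-y)\,ds.$$
This is $xy$ plus a function of $x$ plus a function of $y$, so $e^{-2D_u/\varepsilon}$ is a ratio.

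Geometrically, $D_u(x,y)$ is the area enclosed by the curve and the two axis-parallel lines through $(x,y)$. Fix $(x,y)\in X\times Y$, and put $v=u-a(x)-b(y)$ and $v_0=\gamma\min(\lambda,1/\lambda)$. If $|v|\le v_0$, the region is a right triangle with legs $|v|/\lambda$ and $\lambda|v|$, so $D_u=v^2/2$. Otherwise $D_u\ge v_0^2/2$, because the region grows with $|v|$.

Let $U$ be the smallest interval containing $a(X)+b(Y)+[-v_0,v_0]$. Take $\rho$ uniform on $U$ and
$$Q_u=|U|(\pi\varepsilon)^{-1/2}e^{-2D_u/\varepsilon}.$$
Then $\int Q_u\,d\rho\to1$ uniformly on $X\times Y$, and $Q_u\le|U|(\pi\varepsilon)^{-1/2}$. Multiplying by a factor $1-\eta+o(1)$ gives accuracy $\eta$. Finally,
$$|U|\le\lambda|X^\gamma|+|Y^\gamma|/\lambda+O(\gamma),$$
which tends to $2\sqrt{|X||Y|}$ as $\gamma\to0$. This proves (b). ∎

### A.3 Proof of Theorem 3.3

Fix $\theta\in(0,1/4)$, to be chosen in terms of $m$ and $\eta$. Put $\Lambda=1+2LR/\varepsilon$ and $\lambda=(\theta/\Lambda)^{1/\beta}\le1$. For $y\in Y$ define
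$$F_y(t)=\tfrac2\varepsilon\langle\chi(\lambda t),y\rangle,\qquad G_y(u)=\inf_{t\in\mathbb R^m}\Big(F_y(t)+\tfrac12\|t-u\|^2\Big).$$
By Assumption 1, for every $s$ and $y$ there is a vector $p$ with $\|p\|\le\Lambda\lambda=\theta\lambda^{1-\beta}\le1/\lambda$ such that, for all $t$,
$$|F_y(t)-F_y(s)-\langle p,t-s\rangle|\le\theta\|t-s\|^\beta\le\theta(1+\|t-s\|^2).$$
Inserting these two quadratic bounds in the definition of $G_y$ and minimizing gives
$$-\theta-\frac{\|u-s-p\|^2}{2(1-2\theta)}\le G_y(u)-\frac{\|s-u\|^2}2-F_y(s)\le\theta-\frac{\|u-s-p\|^2}{2(1+2\theta)}.\tag{13}$$

For $x\in X$, let $s(x)$ be the lexicographically first $s\in[0,1/\lambda]^m$ with $\chi(\lambda s)=x$. For each $u\in\theta\mathbb Z^m$ with $\|u\|_\infty\le2/\lambda+1/\theta$, set
$$f_u(x)=\frac{\theta^m}{(2\pi)^{m/2}}\,e^{-\|x\|^2/\varepsilon-\|s(x)-u\|^2/2},\qquad g_u(y)=e^{-\|y\|^2/\varepsilon+G_y(u)}.$$
By (13), $\sum_uf_ug_u/k$ lies between two Riemann sums, of mesh $\theta$, for the integrals
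$$e^{\pm\theta}(2\pi)^{-m/2}\int e^{-\|u-s-p\|^2/(2(1\pm2\theta))}du.$$
The range of summation contains the cube of half-side $1/\theta$ centred at $s+p$. Both sums therefore tend to $1$ as $\theta\to0$, at a rate depending only on $m$. We fix $\theta$ so that both lie in $[1-\eta,1+\eta]$. The number of features is at most
$$\big(4/(\theta\lambda)+2/\theta^2+1\big)^m\le C(m,\beta,\eta)\,\Lambda^{m/\beta}.$$

A compact $C^2$ submanifold is a finite union of sets satisfying Assumption 1 with $\beta=2$. Multiplying the corresponding $f_u$ by the indicators of a Borel partition gives $O(\varepsilon^{-m/2})$ features.

Conversely, map a grid of mesh $A\sqrt\varepsilon$ into $X$ by a bi-Lipschitz chart. For a large constant $A$, the off-diagonal entries in each row of the kernel matrix sum to less than $(1-\eta)/(1+\eta)$. Any approximation with relative error $\eta$ is then strictly diagonally dominant, so its rank is $\Omega(\varepsilon^{-m/2})$. ∎

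## B Counterexamples

### B.1 Proof of Theorem 4.1

We start from an averaged form of Lemma 1.

**Lemma 2.** *If $A,A'$ are boxes and $Q\le1$ is a ratio on $A\times A'$, then $\int_{A\times A'}Q\le(\pi\varepsilon)^{d/2}\sqrt{|A||A'|}$.*

*Proof.* We may assume both volumes positive. Extend $Q$ by zero, so that it remains a ratio, and let $T$ be the Brenier map from $A$ to $A'$. Lemma 1 for the sets $A$ and $A'+z$ gives
$$\int_AQ(x,Tx+z)\,dx\le(\pi\varepsilon/4)^{d/2}\sqrt{|A|/|A'|}.$$
Integrate over $z\in A'-A'$, a set of volume $2^d|A'|$. ∎

**The set.** Let $N=16^J$ and $\tau=N^{-2}$. Let $\sigma>0$ be small in terms of $N$ and $d$. Let $\mathcal R$ be the rotation by $\pi/4$ in the plane of $e_1$ and $e_2$. For $a\in\{1,\dots,N\}$ and $i\in\{0,1\}$, define
$$S_{a,i}(z)=\frac aNe_1+\sigma^2i\,e_2+\sigma^3\mathcal Rz,$$
and set
$$X_0=[0,1]\times[0,\sigma]^{d-1},\qquad X_{j+1}=\bigcup_{a,i}S_{a,i}(X_j).$$
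By induction, each $X_j$ lies in $B(0,2)$ and within $O(\sigma)$ of the first axis, and its first coordinates have diameter at most $1$. The $2N$ pieces of $X_{j+1}$ are disjoint. We take $X=X_J$.

**A weighted size.** For $\Gamma\subset X_j\times X_j$, let $\ell(\Gamma)$ and $\ell'(\Gamma)$ be the diameters of $\{x_1:(x,y)\in\Gamma\}$ and $\{y_1:(x,y)\in\Gamma\}$. Both are zero if $\Gamma$ is empty. The *pieces* of a set $\Gamma\subset X_{j+1}\times X_{j+1}$ are
$$\Gamma^{ab}_{ii'}=\{(z,z')\in X_j\times X_j:(S_{a,i}z,S_{b,i'}z')\in\Gamma\}.$$
With the weights $w_{00}=w_{11}=4/3$ and $w_{01}=w_{10}=2/3$, define
$$\Phi_0(\Gamma)=\sqrt{\ell(\Gamma)\ell'(\Gamma)},\qquad\Phi_{j+1}(\Gamma)=\frac1{2N}\sum_{a,b,i,i'}w_{ii'}\,\Phi_j(\Gamma^{ab}_{ii'}).$$

**Lemma 3.** *Suppose that $\langle x-\tilde x,y-\tilde y\rangle\le\sigma^{6j}$ for all $(x,y),(\tilde x,\tilde y)\in\Gamma\subset X_j\times X_j$. Then*
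$$\Phi_j(\Gamma)\le(5/6)^j\sqrt{\ell(\Gamma)\ell'(\Gamma)}+E_j,\qquad E_j:=2(3^j-1)/\sqrt N.$$

*Proof.* The case $j=0$ is the definition. Let $\Gamma$ satisfy the hypothesis at level $j+1$. Its pieces then satisfy it at level $j$.

*Step 1: order constraints.* Write a point of $\Gamma$ as $(S_{a,i}z,S_{b,i'}z')$, and put $s=z_1$ and $t=z'_1$. Let $\Delta$ denote differences between two points of $\Gamma$. Since $\mathcal Rz=s(e_1+e_2)/\sqrt2+O(\sigma)$,
$$\langle\Delta x,\Delta y\rangle=\frac{\Delta a\,\Delta b}{N^2}+\frac{\sigma^3}{\sqrt2N}(\Delta a\,\Delta t+\Delta b\,\Delta s)+O(\sigma^4).$$
When $\Delta a=\Delta b=0$, we have more precisely
$$\langle\Delta x,\Delta y\rangle=\sigma^4\Delta i\,\Delta i'+\frac{\sigma^5}{\sqrt2}(\Delta i\,\Delta t+\Delta i'\,\Delta s)+O(\sigma^6).$$
The left-hand side is at most $\sigma^6$. For small $\sigma$ we deduce the following, and the same statements with $x$ and $y$ exchanged:

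- (i) $\Delta a\,\Delta b\le0$.
- (ii) If $\Delta a=0$ and $\Delta b>0$, then $\Delta s\le\tau$.
- (iii) If $\Delta a=\Delta b=0$, then $\Delta i\,\Delta i'\le0$.
- (iv) If $\Delta a=\Delta b=\Delta i=0$ and $\Delta i'>0$, then $\Delta s\le\tau$.

*Step 2: summing over cells.* Call $(a,b)$ a *cell* if it occurs in $\Gamma$. By (i), distinct cells have distinct values of $a-b$, so there are fewer than $2N$ cells. Let $\alpha_{ab}$ be $\tau$ plus the diameter of the values of $s$ in the cell. Define $\alpha'_{ab}$ likewise with $t$.

For fixed $a$, (ii) says that the ranges of $s$ in successive cells are ordered, up to overlaps of length $\tau$. Hence $\sum_b\alpha_{ab}\le1+2N\tau=1+2/N$. At most $N\ell+2$ values of $a$ occur, where $\ell=\ell(\Gamma)$. The same bounds hold for $b$, with $\ell'=\ell'(\Gamma)$. By Cauchy–Schwarz, and since $\ell,\ell'\le1$ and $N\ge16$,
$$\frac1N\sum_{\text{cells}}\sqrt{\alpha_{ab}\alpha'_{ab}}\le\Big(1+\frac2N\Big)\sqrt{\Big(\ell+\frac2N\Big)\Big(\ell'+\frac2N\Big)}\le\sqrt{\ell\ell'}+\frac3{\sqrt N}.\tag{14}$$

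*Step 3: the loss in one cell.* Fix a cell and drop the indices $a,b$. By (iii), one of $\Gamma_{00}$ and $\Gamma_{11}$ is empty. Say it is $\Gamma_{11}$, the other case being identical. Write $\ell(\Gamma_{00})=u\alpha$ and $\ell'(\Gamma_{00})=v\alpha'$, with $u,v\in[0,1]$. By (iv),
$$\ell(\Gamma_{01})\le(1-u)\alpha,\qquad\ell'(\Gamma_{10})\le(1-v)\alpha'.$$
Also $\ell'(\Gamma_{01})\le\alpha'$ and $\ell(\Gamma_{10})\le\alpha$. Using $2\sqrt{uv}\le u+v$ and $u+\sqrt{1-u}\le5/4$, we get
$$\sum_{i,i'}w_{ii'}\sqrt{\ell(\Gamma_{ii'})\ell'(\Gamma_{ii'})}\le\frac23\big(2\sqrt{uv}+\sqrt{1-u}+\sqrt{1-v}\big)\sqrt{\alpha\alpha'}\le\frac53\sqrt{\alpha\alpha'}.\tag{15}$$

*Step 4: induction.* The nonempty pieces of a cell have total weight at most $8/3$. The induction hypothesis, (15) and (14) give
$$\Phi_{j+1}(\Gamma)\le(5/6)^{j+1}\sqrt{\ell\ell'}+\frac3{\sqrt N}+\frac83E_j.$$
The last two terms sum to at most $E_{j+1}$. ∎

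We can now prove the theorem. The set $X$ consists of $n=(2N)^J$ boxes of volume $|X|/n$. On each pair of boxes, let $w$ be the product of the $J$ weights $w_{ii'}$ given by their addresses. The four weights average to one, so $\int_{X\times X}w=|X|^2$.

Let $Q\le1$ be a ratio on $X\times X$, and let $\Gamma=\{Q\ge\varepsilon^d\}$. For two points of $\Gamma$, (2) gives
$$\varepsilon^{2d}\le Q(x,y)Q(\tilde x,\tilde y)=Q(x,\tilde y)Q(\tilde x,y)\,e^{-2\langle x-\tilde x,y-\tilde y\rangle/\varepsilon}.$$
Hence $\langle x-\tilde x,y-\tilde y\rangle\le d\varepsilon\log(1/\varepsilon)$. For $\varepsilon$ below a threshold independent of $Q$, Lemma 3 applies and yields
$$\Phi_J(\Gamma)\le(5/6)^J+2(3/4)^J\le3(5/6)^J.$$

In a given pair of boxes, let $\ell$ and $\ell'$ refer to the part of $\Gamma$ pulled back to $X_0\times X_0$. That part of $\Gamma$ lies in a product of two sub-boxes, of volumes $\ell|X|/n$ and $\ell'|X|/n$. Unfolding the recursion gives $\Phi_J(\Gamma)=n^{-1}\sum w\sqrt{\ell\ell'}$, where the sum is over pairs of boxes. We use Lemma 2 on these products and $Q<\varepsilon^d$ outside $\Gamma$:
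$$\int_{X\times X}wQ\le3(5/6)^J(\pi\varepsilon)^{d/2}|X|+\varepsilon^d|X|^2.$$
For a representation with accuracy $\eta$ and constant $\psi$, apply this to each $Q_u/\psi$ and integrate in $u$:
$$(1-\eta)|X|\le\psi\,\big(3(5/6)^J(\pi\varepsilon)^{d/2}+\varepsilon^d|X|\big).$$
Since $V_\varepsilon(X,X)=2^d(\pi\varepsilon)^{-d/2}|X|$, the theorem follows. ∎

### B.2 Proof of Theorem 4.2

We use two Weierstrass-type arcs whose frequencies are listed in opposite orders. In the inner product, the fine oscillations of each arc are then amplified by the coarse ones of the other. Choose an integer $K$ such that
$$\frac{mK}{\beta(K-1)+2}>\alpha.\tag{16}$$

**The arcs.** For an integer $b\ge2$, let
$$\xi_b(t)=(\sin2\pi b^jt)_{0\le j<K},\qquad\Sigma_b=\operatorname{diag}(b^{-\beta j})_{0\le j<K}.$$
Every point of $[-1,1]^K$ is within $2\pi/b$ of $\xi_b([0,1])$ in the sup norm. Indeed, the $(j+1)$-th digit of $t$ in base $b$ prescribes $b^jt$ modulo $1$ to within $1/b$. If $\Pi$ reverses the order of the coordinates, then
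$$\langle\Sigma_b\xi_b(s),\Pi\Sigma_b\xi_b(t)\rangle=b^{-\beta(K-1)}\langle\xi_b(s),\Pi\xi_b(t)\rangle.\tag{17}$$

**The surface.** Choose disjoint intervals $I_l\subset(0,1/3)$, for $l\ge1$, of lengths proportional to $l^{-2}$. Let $a_l$ be an affine map from $I_l$ onto $[-1,2]$. Let $\varsigma$ be smooth, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. Set
$$\zeta(t)=\sum_{l\ge1}l^{-6}\,\varsigma(a_l(t))\,\Sigma_{2^l}\xi_{2^l}(a_l(t)).$$
Let $v$ be the $j$-th coordinate of the $l$-th term, and let $\omega=2^{lj}\ge1$. Then $\|v^{(i)}\|_\infty\le Cl^{-2}\omega^{i-\beta}$ for $i=0,1,2$. Treating the cases $\omega|t-s|\le1$ and $\omega|t-s|>1$ separately, we see that $v$ satisfies the bounds of Assumption 1 with $L=2Cl^{-2}$. Here $A_s=0$ if $\beta\le1$, and $A_s=v'(s)$ otherwise. These constants are summable, so $\zeta$ satisfies the same bounds with a finite $L$. For $\beta\ge1$, the series converges in $C^1$.

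Let $\iota:\mathbb R\to\mathbb R^2$ be a smooth, compactly supported map that embeds $[0,1]$. We choose it to send $[0,1/3]$ into the first axis and $[2/3,1]$ into the second. Define
$$\chi_1(t)=\big(\iota(t),\ \zeta(t)+\Pi\zeta(t-2/3)\big),\qquad\chi(t_1,\dots,t_m)=(\chi_1(t_1),\dots,\chi_1(t_m)).$$
Then $X=\chi([0,1]^m)\subset\mathbb R^{m(K+2)}$ satisfies Assumption 1. For $\beta\ge1$, the map $\chi$ is a $C^1$ embedding of the cube.

**The rank.** Let $l$ be the largest integer such that, with $b=2^l$,
$$\kappa:=\varepsilon^{-1}\,l^{-12}\,b^{-\beta(K-1)-2}\ge1.$$
Then $b=\varepsilon^{-1/(\beta(K-1)+2)+o(1)}$. Put $M=mK$ and $C_0=2\pi\sqrt M$. For a constant $A\ge8C_0$, let $\mathcal Z=A\mathbb Z^M\cap[-b,b]^M$.

By the density of the arcs and (17), we can choose for each $z\in\mathcal Z$ points $x_z\in\chi(I_l^m)$ and $y_z\in\chi((I_l+2/3)^m)$ such that
$$\langle x_z,y_{z'}\rangle=\varepsilon\kappa\,\langle p_z,q_{z'}\rangle\qquad\text{for all }z,z'\in\mathcal Z,$$
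where $p_z,q_z\in\mathbb R^M$ are within $C_0$ of $z$. Up to positive scalings of its rows and columns, the matrix $k(x_z,y_{z'})$ is therefore $\exp(-\kappa\|p_z-q_{z'}\|^2)$. Such scalings preserve both rank and relative error.

In the scaled matrix, the entry $(z,z')$ with $z'\ne z$, divided by the diagonal entry of its row, is at most
$$\exp\Big(-\kappa\big[(\|z-z'\|-2C_0)^2-4C_0^2\big]\Big)\le e^{-\|z-z'\|^2/2}.$$
For $A$ large in terms of $M$ and $\eta$, these bounds sum over $z'$ to less than $(1-\eta)/(1+\eta)$. Every approximation with relative error $\eta$ is then strictly diagonally dominant, hence invertible. It follows that
$$\operatorname{rank}\tilde k\ge\#\mathcal Z\ge(b/A)^M=\varepsilon^{-mK/(\beta(K-1)+2)+o(1)}.$$
By (16), this exceeds $\varepsilon^{-\alpha}$ for all small $\varepsilon$. ∎
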